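# Interruption-free process move programs with several resources: an iterated-logarithm bound on the spare capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the process move programming problem on $n$ processors with $d$ resources. Each process is moved once, directly from its source to its target, and the initial and final states respect the capacities. We prove that the moves can be ordered without any interruption if every processor is given, in each resource, a spare capacity of $O(d^{18}\log^* n)$ times the largest weight it sends or receives. If at most $\lambda$ moves join any two processors, the factor $O(\lambda d^{18})$ suffices. The known forms of the Steinitz lemma give factors that grow with a power of $n$ or of the logarithm of the number of moves. Our results are existence statements and rely on the recent proof of the Komlós conjecture.

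## 1 Introduction

In the *process move programming problem*, introduced by Sirdey, Carlier, Kerivin and Nace [15], a distributed system has to be brought from one placement of its processes to another. Each process is moved once, and no processor may be overloaded on the way. A process that cannot be migrated under these rules is interrupted, at a cost. Kerivin and Sirdey [10] studied the polytope of this strongly NP-hard problem for a single resource, and their cover inequalities describe the local shortages of capacity that constrain the order of the moves. Here we ask how much spare capacity makes every interruption unnecessary, and how this amount depends on the size of the system.

More precisely, let $U$ be a set of $n\ge2$ processors, $M$ a set of moves and $d$ the number of resources. A move $m$ releases $w_m^-\in\mathbb R_+^d$ on its source $s_m$ and consumes $w_m^+\in\mathbb R_+^d$ on its target $t_m\ne s_m$. The model of [10] is the case $d=1$, $w_m^-=w_m^+$. Performing the moves of $X\subseteq M$ changes the load of $u$ by

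$$\Delta_u(X)=\sum_{m\in X:\,t_m=u}w_m^+-\sum_{m\in X:\,s_m=u}w_m^- .$$

Let $K_u\in\mathbb R^d_+$ be the capacity initially free on $u$. We assume throughout that the final state is feasible, that is, $\Delta_u(M)\le K_u$ for all $u$. Let $W_u$ be the componentwise maximum of the weights released or consumed on $u$. We say that *a spare factor $c$ suffices* if $M$ has an ordering whose initial segments $X$ all satisfy

$$\Delta_u(X)\le K_u+c\,W_u\qquad\text{for all }u\in U .$$

With the capacities so enlarged, the optimal interruption cost is zero.

**Theorem 1** *For every instance, a spare factor $O(d^{18}\log^*n)$ suffices.*

**Theorem 2** *If at most $\lambda$ moves join any two processors, a spare factor $O(\lambda d^{18})$ suffices.*

Here $\log^*$ is the iterated logarithm, and the implied constants are absolute.

In the model of [10], a spare capacity equal to the largest weight of the instance is easily seen to be enough. Among the processors that still await a move, one has at least as much left to receive as to send. That processor is within its original capacity and can be served next. With two resources this argument fails, since the processor it selects depends on the resource.

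When $\Delta_u(M)=K_u=0$, the question is a one-sided Steinitz problem: order vectors of sum zero in $\mathbb R^{dn}$, each supported on two blocks of $d$ coordinates, so that the partial sums stay small. The closest earlier results are the following.

- The theorem of Grinberg and Sevastyanov [6] gives the factor $dn$. The Euclidean Steinitz bound announced in [14] gives $O(d\sqrt n)$.
- Banaszczyk's theorem on signed series [1], with Chobanyan's transference principle [4], gives $O(\sqrt{d\log|M|})$.

The second route goes through prefix discrepancy. Bansal, Rohwedder and Svensson [2] conjectured a constant prefix bound for vectors of bounded $\ell_1$ norm. For vectors of bounded Euclidean norm, Banaszczyk's bound is the best one reported in [9], and Kintali [11] showed that no constant bound holds. For fixed $d\ge2$, we know of no earlier result that grows more slowly than the bounds above.

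We do not use prefix discrepancy. The time of each move is instead refined in stages, in the spirit of Leighton, Maggs and Rao [12]. Each stage is rounded by the Komlós theorem of Guo, Fang and Lu [7], and nearly all of its error is cancelled by slightly biasing moves that have not yet been rounded. This spreads the error of a processor over its neighbours, so it needs many distinct neighbours. Large sets of parallel moves are separated in time by linear programming.

Section 2 collects the tools. Section 3 describes and analyses the refinement procedure. In Section 4 we split an arbitrary instance into $O(\log^*n)$ parts to which the procedure applies, and prove both theorems.

## 2 Schedules and rounding

Logarithms are in base 2, and $|a|$ denotes the Euclidean norm of a vector $a$. By rescaling each resource on each processor, we assume that all weights lie in $[0,1]^d$ and that the nonzero entries of each $W_u$ equal 1.

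### 2.1 Basic properties

A *schedule* of a finite set $N$ is a map $\tau:N\to[0,1]$. A *prefix at time $\theta$* is a set $X$ with $\{\tau<\theta\}\subseteq X\subseteq\{\tau\le\theta\}$. A schedule of $N\subseteq M$ has *excess* at most $c$ if

$$\Delta_u(X)\le\theta\,\Delta_u(N)+c\mathbf 1$$

for every $u$, every $\theta\in[0,1]$ and every prefix $X$ at time $\theta$.

When schedules of disjoint sets are merged, their excesses at most add up. If $M$ has a schedule of excess $c$, then the spare factor $c$ suffices: sort the moves by time and use $\theta\Delta_u(M)\le K_u$.

The usual Hadamard example shows that some dependence on $d$ is needed.

**Proposition 1** *Let $d=2k$, where $k\ge2$ is a power of 2. There is an instance with two processors for which no spare factor below $\sqrt k/4$ suffices.*

*Proof.* Let $h_1,\dots,h_k$ be the columns of a Hadamard matrix whose first row is all ones. Take $k$ forward moves of weights $\frac12(\mathbf 1+h_i,\mathbf 1-h_i)$, and $k$ backward moves whose weight is the average of these. Let $K=0$.

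When $k/2$ forward moves are done, the sum of their vectors $h_i$ has squared norm $k^2/2$ and first entry $k/2$. Hence some other entry $x$ satisfies $|x|\ge\sqrt k/2$. In the two resources associated with that entry, the load changes are $y\pm x/2$ on one processor and their opposites on the other, for some $y$. One of these four numbers is at least $\sqrt k/4$. □

### 2.2 Two rounding lemmas

We use two results without proof.

- **The Komlós theorem** [7], with the constant of [9, Theorem 1.2]. Any vectors $v_e$ with $|v_e|\le1$ admit signs such that $\|\sum_e\pm v_e\|_\infty\le36$.
- **Hakimi's theorem** [8]. Let $D$ be an integer. If every vertex set $V'$ of a multigraph spans at most $D|V'|$ edges, then each edge can be assigned to one of its ends, its *owner*, so that no vertex owns more than $D$ edges.

**Lemma 1** *Let $Y_e$ be finitely many random vectors with $|Y_e|\le A$, each having at most seven outcomes. One can select an outcome $y_e$ of positive probability for each $e$ so that $\|\sum_e(y_e-\mathbb EY_e)\|_\infty=O(A)$.*

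*Proof.* Combine the Komlós theorem with the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [13]. Any numbers $x_e\in(0,1)$ can then be rounded to $x_e'\in\{0,1\}$ with $\|\sum_e(x'_e-x_e)v_e\|_\infty=O(\max_e|v_e|)$.

For each $e$ with several possible outcomes, let $x_e$ be the probability of the first one. Let $v_e$ be its value minus the conditional mean of the others. Select the first outcome if $x'_e=1$, and condition on the others if $x'_e=0$. Six rounds suffice. □

The next lemma is the argument of Grinberg and Sevastyanov [6], in which we keep track of the sign of the error.

**Lemma 2** *Let $a_e\in\mathbb R^k$ for $e\in G$, and write $a(X)=\sum_{e\in X}a_e$. There is a schedule of $G$, called* late, *such that every prefix $X$ at any time $\theta$ satisfies*

$$\theta a(G)-a(X)=\sum_e y_ea_e\quad\text{for some }y\ge0\text{ with }\sum_e y_e\le k+1 .$$

*There is also a schedule, called* early, *for which the same holds for $a(X)-\theta a(G)$.*

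*Proof.* Let $\Pi(X,\theta)$ be the polytope of all $x\in[0,1]^G$ with $x=1$ on $X$, $\sum x_e=\theta|G|$ and $\sum x_ea_e=\theta a(G)$. If it is nonempty, it stays so when $\theta$ increases, as one sees by moving $x$ towards $\mathbf 1$.

Start from $X=\emptyset$ and $\theta=0$. While $|X|+k+1\le|G|$, increase $\theta$ to $(|X|+k+1)/|G|$ and take a vertex of $\Pi(X,\theta)$. It has at most $k+1$ fractional coordinates, and its coordinates outside $X$ sum to $k+1$. Hence one of the latter equals 1. Give that element the time $\theta$ and add it to $X$. The elements left at the end get the time 1.

For a prefix $X$ at time $\theta$, take $y=x-\mathbf 1_X$ with $x\in\Pi(X,\theta)$. Replacing $\tau$ by $1-\tau$ gives an early schedule. □

## 3 A refinement procedure

### 3.1 Statement

Let $P_0$ be the least power of 4 with $P_0\ge C_0d^8$, and let $P_{\rho+1}=2^{\sqrt{P_\rho}}$. Every $P_\rho$ is a power of 4. The constants implied by $O(\cdot)$ in this section are absolute and do not depend on $C_0$, which is an absolute constant chosen large compared with them. In particular,

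$$P_\rho^{100d}\le P_{\rho+1},\qquad 1000\,d^3\log P_{\rho+1}\le P_\rho .\tag{1}$$

For each $\rho$, use a cubic grid to partition the unit ball of $\mathbb R^d$ into at most $P_\rho^{16d^2}$ *$\rho$-cells* of diameter at most $P_\rho^{-15d}$. Put

$$Q_\rho=P_\rho^{30d},\qquad \ell_\rho=48d^2\log P_\rho,\qquad\text{so that}\quad 2^{\ell_\rho}\ge2Q_\rho P_\rho^{16d^2}.$$

Fix an integer $R\ge0$, and let $J=P_R$, $h=J/4$ and $T=2^{J+1}$.

Consider a loopless multigraph in which each edge $e$ carries, at each of its ends $u$, a vector $a_{e,u}\in\mathbb R^d$ with $|a_{e,u}|\le1$. Set $a_{e,u}=0$ at the other vertices. Every edge is declared *light* or *heavy*.

- A *bundle* is the set of all light edges joining two given vertices.
- $L(u)$ is the set of light edges at $u$, and $L(u,C)$ is the set of those whose vector at $u$ lies in $C$.
- The heavy edges are partitioned into *groups* of parallel edges. Each group is owned by one of its ends, and no vertex owns more than $2^h$ groups.

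We call this graph *tame of rank $R$* if one of the following holds.

a) $R=0$.

b) There is no heavy edge, and every bundle has at most one edge.

c) For every vertex $u$ and every $R$-cell $C$, each bundle has at most $2^{-d\ell_R}|L(u,C)|$ edges in $L(u,C)$. Moreover, $|L(u,C)|\ge2^{2h}$ whenever $C$ contains the vector at $u$ of a heavy edge incident to $u$.

**Proposition 2** *In a tame graph of rank $R$, one can divide the groups into subgroups, each owned by one of its ends, and give each edge a probability distribution $\pi_e$ on $\{1,\dots,T\}$. The distribution is a point mass for light edges and is common to the edges of each subgroup. For all $u$ and $k$:*

*i) $\big|\sum_ea_{e,u}\big(\pi_e\{1,\dots,k\}-k/T\big)\big|=O(d^{3/2}P_0^2)$;*

*ii) $O(P_0+|L(u)|/T)$ edges of $L(u)$ have their mass at $k$;*

*iii) $u$ owns $O(d)$ subgroups that are* alive *at $k$, meaning that they give positive mass to both $\{1,\dots,k\}$ and $\{k,\dots,T\}$.*

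The proof occupies the rest of this section. It runs through stages $j=1,\dots,J$. We first specify which linear combinations of the edges have to be balanced at each stage.

### 3.2 Blocks and rows

A *block* of rank $\rho$ at a vertex $u$ consists of a nonzero subspace $V\subseteq\mathbb R^d$, a set $X\subseteq L(u)$, vectors $b_e\in V$ of norm at most 1 for $e\in X$, and a possibly empty interval of stages $(\alpha,\omega]$ with $0\le\alpha\le\omega\le J$. We require that

$$\omega-\alpha\le P_\rho,\qquad\text{and}\qquad |X|\le2^\omega\ \text{ or }\ \omega=J.\tag{2}$$

The *root* at $u$ has rank $R$, with $V=\mathbb R^d$, $X=L(u)$, $b_e=a_{e,u}$ and interval $(0,J]$. Each block of rank $\rho\ge1$ has children, defined as follows. We omit the index $\rho$ from $P$, $Q$ and $\ell$.

*Pivots.* Divide $X$ into nonempty classes according to the $\rho$-cell of $b_e$, and choose one of the vectors of each class as its representative. Scan the classes by non-increasing size. A class is a *pivot* if its representative is at distance more than $P^{-4}$ from the span of the representatives of the earlier pivots. Let $C_1,C_2,\dots$ be the pivots, $p_1,p_2,\dots$ their representatives, and $f_1,f_2,\dots$ the Gram–Schmidt orthonormalization of the latter. There are at most $d$ pivots.

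Suppose that exactly $r$ pivots occur up to and including the class of $e$. Let $b_e'$ be the projection of $b_e$ on the span of $p_1,\dots,p_r$, and let $b_e''=b_e-b_e'$. Then $|b''_e|\le P^{-3}$ for all $e$, and

$$|b'_e-p_r|\le P^{-15d},\qquad|b''_e|\le P^{-15d}\qquad\text{for }e\in C_r.\tag{3}$$

Each Gram–Schmidt step divides by a number larger than $P^{-4}$. By induction,

$$f_r=\sum_{r'\le r}\gamma_{rr'}p_{r'}\quad\text{with}\quad\sum_{r'}|\gamma_{rr'}|\le(1+P^4)^d\le P^{5d}.\tag{4}$$

*Children.* Let $j_r=\lfloor\log(|C_r|/Q)\rfloor$, a non-increasing sequence. Cut the pivot indices into *runs* by separating $r$ from $r+1$ whenever $j_r-j_{r+1}>\ell$. Each run $I=\{r_0,\dots,r_1\}$ defines a child of rank $\rho-1$.

- Its subspace $V_I$ is spanned by the $f_r$, $r\in I$.
- Its set $X_I$ is the union of $C_{r_0}$ and all later classes.
- Its vectors $b_e^I$ are the projections of $b'_e$ on $V_I$. These projections vanish for $e\notin X_I$.
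- Its endpoints $\alpha_I$ and $\omega_I$ are the points of $[\alpha,\omega]$ nearest to $j_{r_1}$ and $j_{r_0}+\ell$, respectively.

The child satisfies (2), because $\omega_I-\alpha_I\le d\ell\le P_{\rho-1}$ and

$$|X_I|\le P^{16d^2}|C_{r_0}|\le2^{j_{r_0}+\ell}\le 2^{j_{r_1}+d\ell}.\tag{5}$$

(If $\omega_I<j_{r_0}+\ell$, then $\omega_I=\omega$ and the second condition in (2) is inherited.) We have $b_e=b''_e+\sum_Ib^I_e$. If the run $I$ precedes the run $I'$, then $\omega_{I'}\le\alpha_I$.

Blocks of equal rank at $u$ have mutually orthogonal subspaces, so there are at most $d$ of them. A block is *current* at stage $j$ if its interval contains $j$. The current blocks at $u$ form a chain starting at the root. A pivot index $r\in I$ is *active* at stage $j$ if $\alpha<j\le\alpha_I$.

Heavy edges contribute only to roots, where we put $b_e=a_{e,u}$. If $R\ge1$, the cell of this vector contains a class of light edges by c). We define $b_e'$, $b_e''$ and $b_e^I$ as for the members of that class.

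**Lemma 3** *Let $r$ be active at stage $j$ in some block, and let $r'\le r$.*

*i) We have $|C_{r'}|\ge2^jQ$, and each bundle has at most $|C_{r'}|/Q$ edges in $C_{r'}$.*

*ii) No edge of $C_{r'}$ belongs to a child that is current at stage $j$.*

*Furthermore, if $e$ is heavy and $b_e^I\ne0$ in a root, then $\alpha_I\ge h$.*

*Proof.* Activity implies $j\le j_r\le j_{r'}$, whence $|C_{r'}|\ge2^jQ$. The claim on bundles is then immediate in case b). In case c) it is immediate for a root. Any other current block is, or descends from, a current child of the root. Let $I=\{r_0,\dots,r_1\}$ be the run of that child. Then $j_{r_1}\le\alpha_I<j$, and $X_I$ is a union of sets $L(u,C)$. By c) and (5), a bundle has at most $2^{-d\ell_R}|X_I|\le2^j\le|C_{r'}|/Q$ edges in $X_I$. This proves i).

A current child has left endpoint smaller than $j$. Its run therefore comes after the run of $r$, which gives ii).

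Finally, let $e$ be heavy. The pivots up to its class have at least $2^{2h}$ edges. If $b_e^I\neq0$, the run $I$ contains one of them, so $j_{r_1}\ge2h-\log Q_R-d\ell_R\ge h$ by (1). □

At stage $j$, each current block provides *rows*. The entries of an edge $e$ in these rows are as follows.

- A block of rank 0 has $d$ *passive* rows, holding the coordinates of $b_e/P_0$.
- A block of rank $\rho\ge1$ has $d$ *passive* rows, holding the coordinates of $P_\rho^2b''_e$. It also has one *active* row for each active index $r$, holding $\langle b'_e,f_r\rangle/P_\rho$.

Edges that do not contribute to the block have zero entries. Let $v_e^j$ be the vector of the entries of $e$ in all rows at all vertices. For heavy edges we only use it when $j\le h$. Entries in rows of rank $\rho$ are at most $1/P_\rho$ in absolute value, so

$$\|v^j_e\|_1\le\sum_\rho4d/P_\rho\le1.\tag{6}$$

Lastly, we list the sets whose cardinalities will be *tracked*, each with a *tolerance*. For a block of rank $\rho$ we track $X$, the pivots, and the intersections of the pivots with the bundles, all with tolerance $P_\rho$. We also track each $L(u)$ with tolerance $P_0$. For every edge, the sum of $1/\mathrm{tol}(Z)$ over the tracked sets $Z$ containing it is at most 1. By Lemma 1, we can therefore declare each light edge *odd* or *even* so that every tracked set $Z$ has $|Z|/2+O(\mathrm{tol}(Z))$ edges of each parity.

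### 3.3 The four steps of a stage

At the start of stage $j$, each edge has a finitely supported distribution $\pi_e^j$ on $\mathbb Z$, with cumulative function $F^j_e$. The *slots of level $j$* are the residue classes modulo $2^j$. For a finitely supported function $g$ at a given level, $\bar g(k)$ denotes the sum of $g$ over the slot $k$.

To *subdivide* a distribution is to send the mass at $x$ to $2x-1,2x,2x+1$ in the proportions $\frac14,\frac12,\frac14$. This raises the level by one. On cumulative functions it acts by Chaikin's rule [3]:

$$\mathcal AF(2x)=\tfrac34F(x)+\tfrac14F(x-1),\qquad\mathcal AF(2x+1)=\tfrac34F(x)+\tfrac14F(x+1).$$

The operator $\mathcal A$ commutes with $g\mapsto\bar g$ and does not increase the supremum norm.

To *place* an edge is to replace its distribution by a point mass inside its support. At stage 0, all edges are placed at 0 and then subdivided. Stage $j\ge1$ consists of four steps.

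1. If $j\le h$, redistribute the heavy edges.
2. Place the light edges whose parity is that of $j$. If $j\le h$, also place the heavy edges.
3. Subdivide all distributions.
4. Tilt the light edges of the other parity.

*Step 1.* The groups are kept divided into owned subgroups, the edges of a subgroup having been placed at the same integer at stage $j-1$. Suppose that every vertex owns at most $D_{j-1}$ subgroups in each slot of level $j-1$. Initially the subgroups are the groups, and $D_0=2^h$.

Fix such a slot. A subgroup $G$ placed at $x$ in this slot receives new probabilities $\beta_G(o)$ for the points $2x+o$, $o\in\{-1,0,1\}$. We require, for all $u$ and for $o=\pm1$,

$$\sum_G\big(\beta_G(o)-\tfrac14\big)\sum_{e\in G}a_{e,u}=0,\qquad\sum_{G\text{ owned by }u}\big(\beta_G(o)-\tfrac14\big)=0,\tag{7}$$

where the sums range over the subgroups of the slot. We take for $\beta$ an extreme point of this nonempty polytope.

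A vertex set $V'$ spans at most $2(d+1)|V'|$ subgroups whose $\beta_G$ is not a point mass. Indeed, each of them can be perturbed in both senses along some direction, and together they occur in at most $2(d+1)|V'|$ equations. By Hakimi's theorem, these subgroups can be given new owners, at most $2(d+1)$ to a vertex. Step 2 divides each of them into at most three subgroups, which inherit the new owner. The other subgroups keep their owners.

A slot of level $j$ is fed by at most two pairs (slot, offset), whose proportions add up to $\frac12$. We may thus take $D_j=D_{j-1}/2+4(d+1)$, and so

$$D_h=O(d).\tag{8}$$

*Step 4.* A light edge placed at $x$ at stage $j-1$ now has the distribution $\frac1{16}(1,2,3,4,3,2,1)$ on $4x-3,\dots,4x+3$. We say that it *controls* the four integers $4x-2,\dots,4x+1$.

For a slot $k$ of level $j+1$, let $Y_k$ be the set of light edges of the parity of $j-1$ that control an integer of $k$. This is exactly the set of edges of that parity placed in one particular slot of level $j-1$. Each $e\in Y_k$ controls a single integer of $k$, and *tilting* adds a number $c_e(k)$ to its cumulative function at that integer. Each probability of $e$ thereby changes by a relative amount of at most $16\max_k|c_e(k)|$.

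It remains to choose the placements and the tilts.

### 3.4 Placements and tilts

Let $N_j(Z,k)$ be the number of edges of $Z$ that have the parity of $j$ and are placed in the slot $k$ at stage $j$. For all tracked sets $Z$ and all slots $k$ of level $j$, we maintain

$$2^{-j-2}|Z|-O(\mathrm{tol}(Z))\le N_j(Z,k)\le2^{-j}|Z|+O(\mathrm{tol}(Z)).\tag{9}$$

This holds for $j=0$. Assume that it holds at stage $j-1$. Write $v_e=v_e^j$, and let $P_{(i)}=P_\rho$ for a row $i$ of rank $\rho$. The next lemma says that tilts can remove nearly all of an error from the active rows.

**Lemma 4** *Fix a slot $k$ of level $j+1$. For each active row $i$ there is a vector $c^i\in\mathbb R^{Y_k}$, supported on edges incident to the vertex of $i$, with $\|c^i\|_\infty\le P_{(i)}^{-20}$, such that the following holds. Every vector $v$ indexed by the rows, with $\|v\|_1\le1$, can be written*

$$v=y+\sum_{i\text{ active}}z_i\sum_{e\in Y_k}c^i_ev_e,$$

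*where*

$$\sum_{i\text{ passive}}y_i^2+\sum_{i\text{ active}}\Big(P_{(i)}^6y_i^2+P_{(i)}^{-4}z_i^2\Big)\le5.\tag{10}$$

*Proof.* Let $i$ correspond to the index $r$ in a block of rank $\rho$ at $u$, and write $P=P_\rho$, $Q=Q_\rho$. For $r'\le r$, Lemma 3 and (9) give

$$|Y_k\cap C_{r'}|\ge2^{-j-2}|C_{r'}|\ge Q/4 .$$

They also show that a bundle contains at most a fraction $(8+O(P))/Q\le P^2/Q$ of $Y_k\cap C_{r'}$. Let $\nu_{r'}$ be the uniform probability vector on this set, and put

$$c^i=P\sum_{r'\le r}\gamma_{rr'}\nu_{r'},\qquad q^i=\mathbf 1_i-\sum_ec^i_ev_e,$$

where $\mathbf 1_i$ is the unit vector of row $i$. By (4), $\|c^i\|_1\le P^{6d}$ and $\|c^i\|_\infty\le4P^{6d}/Q\le P^{-20}$. We bound $q^i$ on four sets of rows.

- On the rows of the block itself, (3) and (4) give a norm of at most $2P^{6d}P^2P^{-15d}\le2P^{-7}$.
- On the rows of its descendants, $q^i$ vanishes by Lemma 3 ii).
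- On the rows of its ancestors, the norm is at most $P^{6d}\sum_{\rho'>\rho}2d/P_{\rho'}\le P^{-7}$ by (1).
- Each $\nu_{r'}$ puts mass at most $P^2/Q$ on the edges leading to any one neighbour of $u$. By (6), the norm on the rows of all other vertices is therefore at most $P^{6d}\sqrt{P^2/Q}\le P^{-8}$.

Hence $|q^i|\le P^{-5}$.

We now treat the ranks in increasing order. Let $x^0=v$. For $\rho=1,\dots,R$, let $z_i=x_i^{\rho-1}$ for each active row $i$ of rank $\rho$, and set

$$x^\rho=x^{\rho-1}-\sum_iz_i(\mathbf 1_i-q^i),\qquad y^\rho=\sum_iz_iq^i,$$

both sums being over these rows. By (6), $\|x^\rho\|_1\le(1+P_\rho^{6d})\|x^{\rho-1}\|_1$. With (1), induction gives $\|x^{\rho-1}\|_1\le P_\rho$. Thus the $z_i$ of rank $\rho$ have $\ell_1$ norm at most $P_\rho$, and $|y^\rho|\le P_\rho^{-4}$.

Let $y=x^R$. On passive rows it equals $v+\sum_\rho y^\rho$. On active rows of rank $\rho$ it equals $\sum_{\rho'\ge\rho}y^{\rho'}$. With the weights of (10), the norm of $y$ is therefore at most $1+\sum_\rho P_\rho^3|y^\rho|\le2$, and that of $z$ is at most $\sum_\rho P_\rho^{-1}\le1$. □

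Let $\varepsilon_e^j$ be the sum of $P_\rho^{-3}$ over the blocks of rank $\rho\ge1$ that are current at stage $j$ at the two ends of $e$. These numbers are known in advance. By (2), $\sum_j\varepsilon^j_e\le2d\sum_\rho P_\rho^{-2}\le\frac14$. Define

$$\mu_e^\pm(j)=\prod_{j'=j}^J(1\pm\varepsilon_e^{j'}),\qquad\text{so that}\quad\tfrac12\le\mu^-_e(j)\le1\le\mu_e^+(j)\le2 .$$

Let $e$ be an edge to be placed at stage $j$, and let $F$ be its cumulative function after Step 1. For a random position $x$ drawn from $F$, put $g_e^j=\mathcal A(\mathbf 1_{[x,\infty)}-F)$. This function has expectation zero and $\ell_1$ norm $O(1)$. Let $(y^{e,k},z^{e,k})$ be the decomposition of $v_e$ given by Lemma 4 for the slot $k$. We form a random vector with the following coordinates.

- For each slot $k$ of level $j+1$, the numbers $\bar g^j_e(k)y_i^{e,k}$ for passive $i$, and the numbers $\bar g^j_e(k)P_{(i)}^3y^{e,k}_i$ and $\bar g^j_e(k)P_{(i)}^{-2}z_i^{e,k}$ for active $i$.
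- For each tracked set $Z$, each slot $k$ of level $j$ and each sign, the number $\mu^\pm_e(j)/\mathrm{tol}(Z)$ if $e\in Z$ and $x\in k$, and 0 otherwise.

This vector has norm $O(1)$ and at most seven outcomes. We choose the placements of Step 2 by Lemma 1. Put

$$y(k)=\sum_e\bar g_e^j(k)y^{e,k},\qquad z(k)=\sum_e\bar g^j_e(k)z^{e,k},$$

the sums being over the edges just placed. Then $y_i(k)=O(1)$ on passive rows. On active rows, $y_i(k)=O(P_{(i)}^{-3})$ and $z_i(k)=O(P_{(i)}^2)$.

In Step 4 we use the tilts

$$c_e(k)=-\sum_{i\text{ active}}z_i(k)\,c^i_e\qquad(e\in Y_k),$$

where the $c^i$ are those of the slot $k$. A current block of rank $\rho$ at an end of $e$ contributes $O(dP_\rho^{-18})$ to this sum. Hence every probability of $e$ is multiplied by a factor in $[1-\varepsilon_e^j,1+\varepsilon_e^j]$. In particular, tilting yields a probability distribution with the same support.

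For a tilted edge, let $g_e^j$ be the change made to its cumulative function in Step 4. For a heavy edge and $j>h$, let $g^j_e=0$. Summing over all edges, we obtain $\sum_e\bar g_e^j(k)v_e^j=y(k)$. Therefore

$$\sum_e\bar g^j_e(k)\,v^j_e\ \text{ is }O(1)\text{ on passive rows and }O(P_{(i)}^{-3})\text{ on each active row }i.\tag{11}$$

To complete the induction we check (9). Let $Z'$ be the odd or the even part of a tracked set $Z$, and let

$$A_j^\pm(k)=\sum_{e\in Z'}\mu_e^\pm(j)\,\bar\pi_e^j(k).$$

Step 2 changes these numbers by $O(\mathrm{tol}(Z))$. Step 3 replaces them by halves of averages. The effect of Step 4 is compensated by passing from $\mu^\pm(j)$ to $\mu^\pm(j+1)$. Hence

$$\max A^+_{j+1}\le\tfrac12\max A^+_j+O(\mathrm{tol}(Z)),\qquad\min A^-_{j+1}\ge\tfrac12\min A_j^--O(\mathrm{tol}(Z)).$$

Initially $A_1^+\le|Z'|$ and $A_1^-\ge|Z'|/4$. Summing the geometric series gives

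$$A_j^+\le2^{1-j}|Z'|+O(\mathrm{tol}(Z)),\qquad A^-_j\ge2^{-1-j}|Z'|-O(\mathrm{tol}(Z)),\tag{12}$$

both before and after Step 2. This implies (9) at stage $j$. The constants come only from Lemma 1 and (10), so they are the same at every stage.

### 3.5 Proof of Proposition 2

Let $G_e^j=\mathcal A^{J-j}\bar g_e^j$, a function on the $T$ slots of level $J+1$. Since $\mathcal A$ takes averages, (11) remains true with $G^j_e$ in place of $\bar g^j_e$. Fix a slot $k$. Define the *error* of a block as

$$\mathcal E=\sum_{j>\alpha}\sum_eG_e^j(k)\,b_e,$$

where heavy edges are included if the block is a root.

We first show that the stages after the end of a block of rank $\rho$ contribute little:

$$\sum_{e\in X}\Big|\sum_{j>\omega}G_e^j(k)\Big|=O(P_\rho).\tag{13}$$

There is nothing to prove if $\omega=J$, so assume $|X|\le2^\omega$. Let $e\in X$. Its last placement up to stage $\omega$ was at some integer $x$ and some stage $j'\in\{\omega-1,\omega\}$. We have

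$$\sum_{j>\omega}\mathcal A^{J-j}g_e^j=F_e^{J+1}-\mathcal A^{J-\omega}F_e^{\omega+1}.$$

This is a difference of two cumulative functions. Both distributions are supported at distance less than $2^{J+1-j'}$ from $2^{J+1-j'}x$. The term of $e$ in (13) is therefore $O(1)$, and it vanishes unless $x$ lies in one of $O(1)$ slots of level $j'$ determined by $k$. By (9), this leaves $O(P_\rho)$ edges when $\omega\ge1$. When $\omega=0$ we have $|X|\le1$. This proves (13).

For a block of rank 0, (2), (11) and (13) give $|\mathcal E|=O(\sqrt d\,P_0^2)$. For a block of rank $\rho\ge1$, whose children have errors $\mathcal E_I$, we have

$$\mathcal E-\sum_I\mathcal E_I=\sum_{\alpha<j\le\omega}\sum_eG^j_e(k)b''_e+\sum_I\sum_{\alpha<j\le\alpha_I}\sum_eG^j_e(k)b^I_e+\sum_{j>\omega}\sum_eG^j_e(k)b''_e .$$

Heavy edges are correctly accounted for, by the last claim of Lemma 3. By (11), each stage contributes $O(\sqrt d\,P_\rho^{-2})$ to the first two terms, and there are at most $P_\rho$ such stages. By (13), the third term is $O(P_\rho^{-2})$. The right-hand side is thus $O(\sqrt d/P_\rho)$. As there are at most $d$ blocks of each rank at a vertex, every root has error $O(d^{3/2}P_0^2)$.

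Let $F^*=\mathcal A^{J+1}\mathbf 1_{[0,\infty)}$. The corresponding distribution gives mass $1/T$ to every slot. By (7), the changes made in Step 1 cancel at every vertex and in every slot. The error of the root at $u$ therefore equals

$$\Phi_u(k)=\sum_ea_{e,u}\,\overline{(F_e^{J+1}-F^*)}(k).$$

Number the slots $1,\dots,T$, the slot 0 being the slot $T$. Then

$$\Phi_u(k)-\Phi_u(0)=\sum_ea_{e,u}\big(\bar\pi_e^{J+1}\{1,\dots,k\}-k/T\big).$$

So i) holds for the distributions $\bar\pi_e^{J+1}$. By (12), which also holds for $j=J+1$, the total mass of $L(u)$ in any slot is $O(P_0+|L(u)|/T)$.

Finally, place all light edges by Lemma 1. The coordinates used for a position $x$ are $a_{e,u}\overline{(\mathbf 1_{[x,\infty)}-F_e^{J+1})}(k)$ and the indicators of $x\in k$, for both ends $u$ of $e$ and all $k$. This changes $\Phi_u$ by $O(\sqrt d)$ and the masses by $O(1)$, which proves i) and ii).

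A subgroup placed at $x$ at stage $h$ is only subdivided afterwards. Its final support is at distance less than $2^{J+1-h}$ from $2^{J+1-h}x$. It can be alive at $k$ for at most three residues of $x$ modulo $2^h$, one of them being the residue 0, for which the support wraps around. Thus iii) follows from (8). □

## 4 Programs without interruption

### 4.1 From distributions to schedules

A *graph of* $N\subseteq M$ is obtained by representing each processor by one or two vertices. Each move becomes an edge joining a vertex of its source to a vertex of its target. The edge carries $-w^-_m/\sqrt d$ at the source end and $w_m^+/\sqrt d$ at the target end.

**Proposition 3** *Suppose that $N$ has a graph that is tame of rank $R$. Suppose also that the moves of each group have the same source and the same target, and that every light edge has an end $u$ with $|L(u)|\le T$. Then $N$ has a schedule of excess $O(d^{18})$.*

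*Proof.* Apply Proposition 2, and associate the interval $[(k-1)/T,k/T]$ with the slot $k$. Let $\varphi_e$ be the piecewise linear function on $[0,1]$ with $\varphi_e(k/T)=\pi_e\{1,\dots,k\}$. By i), performing the fraction $\varphi_e(\theta)$ of each move would change the load of each processor $u$ by $\theta\Delta_u(N)+O(d^2P_0^2)$ in every resource. We construct a schedule whose loads exceed these fractional loads only slightly.

Assign each light edge to one of its ends, in such a way that the other end has at most $T$ light edges. For each slot and each vertex, schedule the edges of the slot assigned to that vertex within the interval of the slot, by Lemma 2 applied to their vectors at that vertex.

At time $\theta$, only the at most two slots whose intervals contain $\theta$ deviate from the fractional solution. A vertex with at most $T$ light edges has $O(P_0)$ edges in these slots, by ii). Any other vertex has been assigned all of its light edges, so Lemma 2 bounds its deviation by $O(d)$. The light edges thus change each load by $O(\sqrt d\,P_0)$.

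Now consider a subgroup, with function $\varphi$. Apply Lemma 2 to the vectors $(w_m^-,w_m^+)\in[0,1]^{2d}$. Take the late schedule if the owner is the source end, and the early schedule if it is the target end. If this schedule gives $m$ the time $\tau'_m$, perform $m$ at a time $\tau_m$ with $\varphi(\tau_m)=\tau'_m$, chosen in the interval of a slot of positive mass. A prefix at time $\theta$ for $\tau$ is then a prefix at time $\varphi(\theta)$ for $\tau'$.

The weights are nonnegative. At the end that does not own the subgroup, the load is therefore at most its fractional value. At the owner, the load exceeds that value by at most $2d+1$, and only when $\theta$ lies in the interval of a slot at which the subgroup is alive. By iii), all subgroups together add $O(d^2)$.

The total excess is $O(d^2P_0^2)=O(d^{18})$. □

*Proof of Theorem 2.* Partition $M$ into $\lambda$ sets, each having at most one move between any two processors. In each set, use one vertex per processor and declare all edges light. Choose $R$ so that $T\ge|M|$. The graph is tame by b), and Proposition 3 applies. Merge the $\lambda$ schedules. □

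This proof involves no heavy edge, so all of its estimates are two-sided. Under the hypothesis of Theorem 2, each load change stays within $O(\lambda d^{18})W_u$ of $\theta\Delta_u(M)$, from above and from below.

### 4.2 Decomposition of an arbitrary instance

Call $N\subseteq M$ *$D$-sparse* if every pair of processors joined by a move of $N$ can be assigned to one of its two members, so that no processor receives more than $D$ pairs.

**Proposition 4** *Let $N$ be $2^{P_R/8}$-sparse. If $R=0$, then $N$ has a schedule of excess $O(d^{18})$. If $R\ge1$, then $N$ can be partitioned into a set that has a schedule of excess $O(d^{18})$ and a $2^{P_{R-1}/8}$-sparse set.*

*Proof.* Write $P=P_R$. Give each processor a *primary* and a *secondary* vertex. A move joins the primary vertex of the processor to which its pair is assigned and the secondary vertex of the other processor.

If $R=0$, declare all edges heavy. Group them by source and target, and let the primary ends own the groups. A vertex owns at most $2\cdot2^{P/8}\le2^h$ groups, and Proposition 3 applies.

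Let $R\ge1$. Two moves have the same *type* if they have the same source, the same target and the same $R$-cell at each end. A pair of processors carries at most $2P^{32d^2}$ types. The *size* of a type is the minimum of $2^{2h}$ and its number of moves. Its *order* is the integer part of the logarithm of its size, and takes at most $P$ values. Put

$$B=4P^{16d^2}2^{d\ell_R}.$$

For a vertex $u$, an $R$-cell $C$ and an order $i$, consider the remaining types of order $i$ that are incident to $u$ and whose cell at $u$ is $C$. If there are such types and they lead to fewer than $B$ distinct neighbours, discard them all and charge their pairs to the processor of $u$. Repeat as long as possible.

Each triple $(u,C,i)$ is used at most once. The number of pairs charged to a processor is therefore at most

$$2P^{16d^2+1}B\le P^{82d^3}\le2^{P_{R-1}/8},$$

by (1). The discarded moves thus form a $2^{P_{R-1}/8}$-sparse set.

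In each remaining type, declare light as many moves as its size. Its other moves, if any, form a group owned by the primary end. A primary vertex meets at most $2^{P/8}\cdot2P^{32d^2}\le2^h$ types. Hence it owns at most $2^h$ groups and has at most $2^{3h}\le T$ light edges.

It remains to verify condition c). The edges of a bundle in $L(u,C)$ come from at most $2P^{16d^2}$ types. If $i$ is the largest order among these types, there are at most $4P^{16d^2}2^i$ such edges. Since the triple $(u,C,i)$ cannot be discarded, $|L(u,C)|\ge B2^i$. This gives the first part of c). The second part holds because a type with a heavy edge has $2^{2h}$ light ones. Proposition 3 now applies to the moves that were not discarded. □

*Proof of Theorem 1.* The set $M$ is $n$-sparse. By (1), $P_{\rho+2}\ge2^{P_\rho}$, so $2^{P_R/8}\ge n$ for some $R=O(\log^*n)$. Apply Proposition 4 with the ranks $R,R-1,\dots,0$ in turn. This partitions $M$ into $R+1$ sets, each with a schedule of excess $O(d^{18})$. Merging these schedules gives the result. □

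## 5 Conclusion

For a fixed number of resources, we have shown that spare room for $O(\log^*n)$ of the largest weights on each processor allows any reconfiguration between feasible states to be carried out without interruption. No process is moved twice or parked on a third processor, and the bound does not depend on the number of moves. When the number of moves between two processors is bounded, the bound does not depend on $n$ either.

We have not determined whether the factor $\log^*n$ is necessary. It enters only when the schedules of Proposition 4 are merged. The exponent of $d$ has not been optimized, and it is far from the lower bound of order $\sqrt d$ in Proposition 1.
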